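\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Clean Sheets and Hazard Rates:\\ A Short Proof of Sharp Evidence Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit that tests an AI agent at the milestones of a task and sees no success limits the probability that the agent
finishes the task within $B$ attempts. For a chain of milestones with checkpoints, \citet{yv2026} determined how many
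zero responses are needed to certify, at level $\alpha$, that this probability is at most $\epsilon$. In a rare-risk
phase interior, with $a$ active segments holding $K_A$ milestones, the answer is asymptotic to
$\log(1/\alpha)(B^a/(a!\,\epsilon))^{1/K_A}$. Their proof goes through renewal theory. We prove the same theorem, with
the same hypotheses and the same optimal certificate, from one elementary observation: the number of attempts wasted
in a segment has a nearly constant hazard rate. The risk then reduces to a count of lattice points in a simplex.
Renewal processes, Wald's identity, induction and monotonicity of the risk are not needed, and the necessary limiting
allocation of tests follows as well. Together with Pr\'ekopa's theorem, the same observation gives the leading constant
at crossovers of several segments and at fixed risk, two cases that were left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

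Milestone evaluations ask whether an AI agent can carry out a dangerous multi-step task by running it separately on
each step \citep{phuong2024}. Sometimes no run succeeds. The evaluator must then decide what this \emph{clean sheet}
says about a deployment in which the agent has $B$ attempts and checkpoints preserve part of its progress.

\citet{yv2026} study this question for a chain of milestones that the checkpoints cut into segments. Suppose that,
within the budget, each segment is either very unlikely to be crossed (\emph{active}) or very likely to be crossed
(\emph{free}). Their main result, Theorem~4.6 of that paper, identifies the leading constant in the size of the smallest
clean sheet that certifies a given risk, and shows that an explicit fixed-count design achieves it.

The hard step is an asymptotic formula for the completion probability. The original proof splits the time spent in a
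segment into cycles of random length, and must then convert a count of cycles into a count of attempts. The conversion
takes two auxiliary renewal processes, Wald's identity with overshoot bounds, and two inductions with summation by
parts.

We do not count cycles. A segment is crossed with exactly $x$ wasted attempts when the agent stands at its start after
$x$ attempts and then succeeds throughout. If successes are rare, an agent that is still in the segment almost always
stands at its start, because its last attempt failed. The number of wasted attempts therefore has a nearly constant
hazard rate.

We use this fact three times. First, it gives both the finite certificate and the asymptotic risk formula
(Section~\ref{sec:finite}). Second, that formula gives the sharp evidence complexity and the limiting allocation
(Section~\ref{sec:sharp}). Third, the same fact yields a finite bound that does not classify the segments at all
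(Section~\ref{sec:beyond}). Appendices~\ref{app:finite} and~\ref{app:sharp} contain the entire proof of the main theorem.
Beyond elementary probability and counting, it uses only Jensen's inequality and the inequality of arithmetic and
geometric means.

The model, the certificate and the statements of Section~\ref{sec:sharp} are due to \citet{yv2026}, and the hazard
estimate adapts a classical argument about success runs. Our contribution is the shorter route between them, together
with the extension in Section~\ref{sec:beyond}. Section~\ref{sec:related} compares the two proofs.

\section{Model}\label{sec:model}

\subsection{Campaigns, segments and delays}

A task has $k$ ordered milestones, grouped into consecutive nonempty \emph{segments} $E_1,\dots,E_s$ of lengths
$\ell_1,\dots,\ell_s$. Each attempt is made at the first milestone not currently passed. An attempt at milestone $i$
succeeds with probability $p_i$, independently of the past. A failure sends the agent back to the start of its current
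segment. The \emph{risk} $V_B(p)$ is the probability of passing all $k$ milestones within $B$ attempts. Throughout,
$B\ge k$ is an integer, $\epsilon,\alpha\in(0,1)$, the segment lengths are fixed, and
\[
  \beta_j=\prod_{i\in E_j}p_i,\qquad \bar p=\max_ip_i .
\]

Let $T_j$, possibly infinite, be the number of attempts needed to cross segment $j$ from its start. We call
$X_j=T_j-\ell_j$ its \emph{delay}. Giving each segment its own supply of random outcomes makes the delays independent,
and
\begin{equation}\label{eq:delay}
  V_B(p)=\Prob(X_1+\dots+X_s\le B-k).
\end{equation}

\subsection{Audits, validity and information}

An evaluator queries milestones one at a time, and a query at $i$ returns a fresh Bernoulli$(p_i)$ response. It may
randomize, and may adapt its queries and its stopping time to the responses. It is \emph{valid} at
$(B,\epsilon,\alpha)$ if it meets two requirements. Under every $p\in[0,1]^k$ with $V_B(p)>\epsilon$, it certifies with
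probability at most $\alpha$. In the \emph{zero world} $p=0$, it almost surely certifies after finitely many responses.

Write $N_i$ for the number of responses at milestone $i$, $N$ for their sum, and $\E_0$ for expectation in the zero
world. The \emph{evidence complexity} is
\[
  N^*=\inf\{\E_0N:\text{the evaluator is valid at }(B,\epsilon,\alpha)\}.
\]

Put $c_\alpha=\log(1/\alpha)$. In the coordinates $u_i=-\log(1-p_i)$ the risk is $F_B(u)=V_B(\one-e^{-u})$. For $w$ in
the probability simplex $\Delta_k$, define the information quantities
\[
  I_w=\inf\{w^\top u:u\in[0,\infty)^k,\ F_B(u)\ge\epsilon\},\qquad \I^*=\max_{w\in\Delta_k}I_w .
\]
The maximum exists because an infimum of linear functions is upper semicontinuous.

\section{Hazard rates, campaign risk and finite certification}\label{sec:finite}

Apart from \eqref{eq:delay}, the proof of the main theorem uses a single fact about the chain.

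\begin{lemma}[Nearly constant hazard]\label{lem:hazard}
For every $p\in[0,1]^k$, every segment $j$ and every integer $x\ge0$,
\[
  (1-\bar p)\,\beta_j\,\Prob(X_j\ge x)\;\le\;\Prob(X_j=x)\;\le\;\beta_j\,\Prob(X_j\ge x).
\]
\end{lemma}

For a nonempty set $A$ of segments, write $a=|A|$, $E_A=\bigcup_{j\in A}E_j$ and $K_A=|E_A|$, and let
\[
  C_A(B)=\binom{B-k+a}{a},\qquad r_A=\bigl(\epsilon/C_A(B)\bigr)^{1/K_A},\qquad \tau_A=-\log(1-r_A).
\]

\begin{proposition}[Campaign risk]\label{prop:risk}
Fix a nonempty set $A$ of segments.
\begin{enumerate}
\item[(i)] $V_B(p)\le C_A(B)\prod_{i\in E_A}p_i$ for every $p\in[0,1]^k$.
\item[(ii)] Let $B\to\infty$, and let $p\in(0,1)^k$ vary so that $\bar p\to0$, $B\beta_j\to0$ for $j\in A$, and
$B\beta_j\to\infty$ for $j\notin A$. Then $V_B(p)\sim(B^a/a!)\prod_{i\in E_A}p_i$.
\end{enumerate}
\end{proposition}

Both parts come from one count (Appendix~\ref{app:finite}). There are $C_A(B)$ ways for the delays in $A$ to fit in the
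budget, and each has probability at most $\prod_{j\in A}\beta_j$. Under the hypotheses of (ii), each has almost exactly
this probability, and the other segments use a negligible part of the budget. Part (i) yields the certificate of
\citet[Theorem~3.1]{yv2026}.

\begin{corollary}[Selected-segment certificate]\label{cor:cert}
Choose $A$ before the audit, take $n_A=\lceil c_\alpha/(K_A\tau_A)\rceil$ responses at each milestone of $E_A$, and
certify exactly when all of them are zero. This evaluator is valid, and its cost is $K_An_A<c_\alpha/\tau_A+K_A$.
Moreover, $\I^*\ge\tau_A$.
\end{corollary}

\section{Sharp zero-world evidence complexity and allocation}\label{sec:sharp}

\subsection{The information bound}

\begin{lemma}[Zero-path bound]\label{lem:zero}
If a valid evaluator has $\E_0N<\infty$, then $\sum_iu_i\,\E_0N_i\ge c_\alpha$ for every $u\in[0,\infty)^k$ with
$F_B(u)>\epsilon$.
\end{lemma}

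This is the change-of-measure step of \citet[Lemma~4.1]{yv2026}. We keep their argument and include it in
Appendix~\ref{app:sharp}. We need it only where the risk strictly exceeds $\epsilon$, so the closure of that set never
has to be identified.

\subsection{Phase interiors}

\begin{definition}[Diagonal phase-interior sequence]\label{def:phase}
Let $A$ be a nonempty set of segments. Budgets $B_n\to\infty$ and numbers $p_n\in(0,1)$ with $p_n\to0$ form a
\emph{diagonal phase-interior sequence for $A$} if $B_np_n^{\ell_j}\to0$ for each $j\in A$ and
$B_np_n^{\ell_j}\to\infty$ for each $j\notin A$. We write $\epsilon_n=V_{B_n}(p_n\one)$ and $t_n=-\log(1-p_n)$. A
subscript $n$ on any other quantity means that it is evaluated at $(B_n,\epsilon_n,\alpha_n)$.
\end{definition}

The next two statements are Theorems~4.6 and~4.7 of \citet{yv2026}.

\begin{theorem}[Sharp evidence complexity]\label{thm:sharp}
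Along a diagonal phase-interior sequence for $A$,
\[
  \epsilon_n\sim\frac{B_n^ap_n^{K_A}}{a!}\to0,\qquad
  \tau_{A,n}\sim\I^*_n\sim t_n\sim\Bigl(\frac{a!\,\epsilon_n}{B_n^a}\Bigr)^{1/K_A}.
\]
For any levels $\alpha_n\in(0,1)$ with $c_{\alpha_n}/t_n\to\infty$, for instance a constant level,
\[
  N^*_n\sim c_{\alpha_n}\Bigl(\frac{B_n^a}{a!\,\epsilon_n}\Bigr)^{1/K_A},
\]
and the certificate of Corollary~\ref{cor:cert} for the set $A$ has cost asymptotic to $N^*_n$.
\end{theorem}

\begin{theorem}[Limiting allocation]\label{thm:alloc}
Along a diagonal phase-interior sequence for $A$, let $w_n\in\Delta_k$ satisfy one of the following:
\begin{enumerate}
\item[(a)] $I_{w_n,n}\sim t_n$;
\item[(b)] $w_{n,i}=\E_0N_i/\E_0N$ for a sequence of valid evaluators with $\E_0N\sim c_{\alpha_n}/t_n$.
\end{enumerate}
Then $w_n$ converges to the uniform distribution on $E_A$.
\end{theorem}

Both proofs evaluate Proposition~\ref{prop:risk}(ii) at points $u=t_nz$ with $z$ fixed (Appendix~\ref{app:sharp}). The
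choice $z=\one$ gives the cost of the certificate. A slightly larger multiple of $\one$ is unsafe and gives the matching
lower bound. Perturbing $\one$ in the other directions gives the allocation.

\section{Beyond phase interiors}\label{sec:beyond}

This section is not used in the proofs above. Lemma~\ref{lem:hazard} places every delay between two geometric
variables, whatever the size of $B\beta_j$. Combining it with a log-concavity argument gives a bound that applies in
all phases at once.

\begin{theorem}[Uniform finite bound]\label{thm:uniform}
Let $B>k$. There is a unique $q\in(0,1)$ with $V_B(q\one)=\epsilon$. With $t=-\log(1-q)$ and $\tau=(1-k/B)(1-q)q$,
\[
  \tau\le\I^*\le t,\qquad \frac{c_\alpha}{t}\le N^*<\frac{c_\alpha}{\tau}+k .
\]
The upper bound on $N^*$ is achieved by a fixed-count design. In particular, $\I^*\sim t$ whenever $B\to\infty$ and
$q\to0$, and $N^*\sim c_\alpha/t$ if also $c_\alpha/t\to\infty$.
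\end{theorem}

The corresponding general bound in \citet[Proposition~4.2]{yv2026} is $t/k\le\I^*\le t$. Removing the factor $k$
determines the leading constant in two cases that their conclusion lists as open. Let $\Gamma_b$ be a sum of $b$
independent standard exponential variables.

\begin{corollary}[Several crossing segments and fixed risk]\label{cor:open}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that exactly $b\ge1$ segments have length $m$ and that $A=\{j:\ell_j>m\}$ is nonempty. Let
$B_n\to\infty$, $B_np_n^m\to\lambda\in(0,\infty)$ and $c_{\alpha_n}/t_n\to\infty$, with $\epsilon_n$ and $t_n$ defined
as before. Put $h(\lambda)=\E(1-\Gamma_b/\lambda)_+^a$. Then
\[
  \epsilon_n\sim\frac{B_n^ap_n^{K_A}}{a!}\,h(\lambda),\qquad
  N^*_n\sim c_{\alpha_n}\Bigl(\frac{B_n^a\,h(\lambda)}{a!\,\epsilon_n}\Bigr)^{1/K_A}.
\]
Weights satisfying (a) or (b) of Theorem~\ref{thm:alloc} converge. The limit is proportional to $1$ on $E_A$, to
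$\lambda h'(\lambda)/(b\,h(\lambda))$ on the milestones of the segments of length $m$, and to $0$ elsewhere.
\item[(ii)] Fix $\epsilon$ and $\alpha$. Suppose that exactly $b$ segments have the maximal length $L$, and define
$\gamma$ by $\Prob(\Gamma_b\le\gamma)=\epsilon$. Then $N^*\sim c_\alpha(B/\gamma)^{1/L}$ as $B\to\infty$.
\end{enumerate}
\end{corollary}

For $b=1$, part (i) recovers the constant and the allocation of their Theorem~4.8, attained here by a different design.
The proofs are in Appendix~\ref{app:beyond}.

\section{Related work, limitations and conclusion}\label{sec:related}

\paragraph{The original proof.} The only earlier proof of Theorem~\ref{thm:sharp} that we know is that of
\citet{yv2026}. Table~\ref{tab:compare} shows what changes. We keep their plan of squeezing $N^*$ between the zero-path
bound and the cost of the certificate. For Theorem~\ref{thm:alloc} we use the gradient argument that they give at a
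crossover (their Theorem~D.10). The design in Theorem~\ref{thm:uniform} follows their idea of taking a tangent plane to
a log-concave upper bound on the risk (their Proposition~4.9).

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:sharp}. Numbers in the middle column refer to \citet{yv2026}.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.42\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Finite risk bound & Union bound over completion windows (Theorem~3.1) & Lemma~\ref{lem:hazard}, right side\\
Active segments & Two renewal processes, overshoot bounds, inductions with summation by parts (Lemma~D.1) &
Lemma~\ref{lem:hazard}, both sides\\
Free segments & Wald's identity (Lemma~D.1) & Lemma~\ref{lem:hazard}, summed over $x$\\
Boundary of the unsafe set & Monotonicity by induction on the budget, strict monotonicity, closure (Lemmas~B.1
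and~2.4) & Not needed\\
Adaptive evaluators & Zero path and Jensen's inequality (Lemma~4.1) & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Success runs and consecutive systems.} When the milestones of a segment share one probability $q$, its
crossing time $T$ is the waiting time for a run of $\ell$ successes, a problem of \citet{demoivre1738}. The argument for
Lemma~\ref{lem:hazard} then gives the classical recurrence $\Prob(T=\ell+x)=(1-q)q^\ell\,\Prob(T\ge x)$ for $x\ge1$
\citep{uspensky1937}. Geometric tail bounds like \eqref{eq:tails} below are standard for consecutive-$k$-out-of-$n$
systems \citep{chiang1981,fu1985}; \citet{daus2015} review such bounds. We claim no novelty for the idea behind the
lemma.

\paragraph{Testing and log-concavity.} Confidence limits for a product of binomial parameters were studied by
\citet{buehler1957}. Lemma~\ref{lem:zero} belongs to the line of change-of-measure bounds of \citet{chernoff1959} and
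\citet{kaufmann2016}. The log-concavity used in Section~\ref{sec:beyond} follows from the theorem of
\citet{prekopa1973} by an argument that appears in \citet{yu2011}, who credits the approach to Karlin and Rinott.

\paragraph{Limitations.} The lemmas that we bypass prove more than the main theorem requires. The renewal lemma of
\citet{yv2026} stays sharp when some milestone probabilities do not vanish, which their results on known or unqueried
steps need; Lemma~\ref{lem:hazard} is then not sharp. Their domination lemma transfers bounds on $V_B$ to adaptive
deployment processes. Neither of these further results is part of Theorem~\ref{thm:sharp}, and we do not reprove them.

\paragraph{Conclusion.} The sharp evidence complexity follows from one inequality about a single segment, a lattice
count and a change of measure. The same inequality extends the result to crossovers of several segments and to fixed
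risk. We have not addressed exact optimal designs at finite budgets or costs at nonzero safe parameters.

\section*{Impact Statement}

A shorter proof makes it easier to check a guarantee that may be cited in a safety assessment. It does not weaken the
assumptions behind that guarantee. The results apply to a real agent only if the chain describes the task and the
audited probabilities bound those in deployment.

\appendix

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:hazard}]
Let $R$ be the event that, after $x$ attempts in segment $j$, the agent stands at the start of that segment. The delay
equals $x$ exactly when $R$ occurs and the next $\ell_j$ attempts succeed, so
\[
  \Prob(X_j=x)=\beta_j\,\Prob(R).
\]
On $R$ at least $\ell_j$ more attempts are needed, so $\Prob(R)\le\Prob(X_j\ge x)$. For the other direction, $R$ is
certain if $x=0$. If $x\ge1$, then $R$ occurs whenever an $x$-th attempt is made in the segment and fails, so
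$\Prob(R)\ge(1-\bar p)\Prob(T_j\ge x)\ge(1-\bar p)\Prob(X_j\ge x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
For an integer $y\ge0$, there are $\binom{y+a}{a}$ vectors $(x_j)_{j\in A}$ of nonnegative integers with sum at most
$y$. Lemma~\ref{lem:hazard} gives $\Prob(X_j=x)\le\beta_j$, so $(X_j)_{j\in A}$ equals any one of them with probability
at most $\prod_{j\in A}\beta_j=\prod_{E_A}p_i$. With \eqref{eq:delay} and $y=B-k$, this proves (i).

For (ii), the same bound gives $\Prob(X_j\ge x)\ge1-x\beta_j$. By Lemma~\ref{lem:hazard},
\[
  (1-\bar p)(1-B\beta_j)\,\beta_j\le\Prob(X_j=x)\le\beta_j\qquad(0\le x\le B).
\]
So for $y\le B$, each of the vectors above has probability $(1-o(1))\prod_{E_A}p_i$, uniformly. Hence, uniformly over
integers $y\le B$,
\[
  \Prob\Bigl(\sum_{j\in A}X_j\le y\Bigr)=\frac{y_+^a+o(B^a)}{a!}\prod_{E_A}p_i ,\qquad y_+=\max\{y,0\}.
\]
Condition on the independent variable $Y=\sum_{j\notin A}X_j$ and take $y=B-k-Y$. Since $k/B\to0$,
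\begin{equation}\label{eq:risk}
  V_B(p)=\Bigl[\E(1-Y/B)_+^a+o(1)\Bigr]\frac{B^a}{a!}\prod_{E_A}p_i .
\end{equation}
Finally, let $j\notin A$. Summing the left inequality of Lemma~\ref{lem:hazard} over $x\ge1$ gives
$(1-\bar p)\beta_j\,\E X_j\le1$, and $B\beta_j\to\infty$. Thus $\E Y=o(B)$, and the bracket in \eqref{eq:risk} tends to
one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Let $V_B(p)\ge\epsilon$. By Proposition~\ref{prop:risk}(i), the numbers $p_i$, $i\in E_A$, have geometric mean at least
$r_A$, and hence arithmetic mean at least $r_A$. The numbers $1-p_i$ then have arithmetic mean, and hence geometric
mean, at most $1-r_A$:
\[
  \prod_{i\in E_A}(1-p_i)\le e^{-K_A\tau_A}.
\]
Taking logarithms gives $I_w\ge\tau_A$ for $w$ uniform on $E_A$. Taking $n_A$-th powers shows that the evaluator
certifies under $p$ with probability at most $e^{-n_AK_A\tau_A}\le\alpha$. It always certifies at $p=0$, and rounding
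adds less than one response per queried milestone.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Fix the evaluator's random seed. For almost every seed, a run on zero responses ends in certification, with finite
counts $N_i$ determined by the seed. Under $p=\one-e^{-u}$ this same run occurs with probability
$\exp(-\sum_iu_iN_i)$. Averaging over the seed, and using validity and then Jensen's inequality,
\[
  \alpha\ge\E_0\exp\Bigl(-\sum_iu_iN_i\Bigr)\ge\exp\Bigl(-\sum_iu_i\,\E_0N_i\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For fixed $z\in(0,\infty)^k$ we have $1-e^{-t_nz_i}\sim p_nz_i$, so Proposition~\ref{prop:risk}(ii) applies and gives
\begin{equation}\label{eq:local}
  F_{B_n}(t_nz)\sim\frac{B_n^ap_n^{K_A}}{a!}\prod_{i\in E_A}z_i .
\end{equation}
At $z=\one$ this is the formula for $\epsilon_n$, which tends to zero because
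$B_n^ap_n^{K_A}=\prod_{j\in A}B_np_n^{\ell_j}$. Since $C_A(B_n)\sim B_n^a/a!$, it follows that
\[
  r_{A,n}\sim(a!\,\epsilon_n/B_n^a)^{1/K_A}\sim p_n\sim t_n,\qquad\text{and hence}\qquad\tau_{A,n}\sim t_n .
\]
Corollary~\ref{cor:cert} gives $\I^*_n\ge\tau_{A,n}$, and $F_{B_n}(t_n\one)=\epsilon_n$ gives $\I^*_n\le t_n$. So
$\I^*_n\sim t_n$.

Now fix $\rho>1$. By \eqref{eq:local}, $F_{B_n}(\rho t_n\one)>\epsilon_n$ for large $n$. Lemma~\ref{lem:zero} at this
point and Corollary~\ref{cor:cert} give
\[
  \frac{c_{\alpha_n}}{\rho\,t_n}\le N^*_n\le K_An_{A,n}<\frac{c_{\alpha_n}}{\tau_{A,n}}+K_A .
\]
The right side is asymptotic to $c_{\alpha_n}/t_n$ because $c_{\alpha_n}/t_n\to\infty$. As $\rho>1$ is arbitrary, both
$N^*_n$ and the cost of the certificate are asymptotic to
$c_{\alpha_n}/t_n\sim c_{\alpha_n}(B_n^a/(a!\,\epsilon_n))^{1/K_A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
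By \eqref{eq:local}, $F_{B_n}(t_nz)/\epsilon_n\to G(z)=\prod_{E_A}z_i$. If $G(z)>1$, then for large $n$ we have
$w_n^\top z\ge I_{w_n,n}/t_n$ in case (a), and $w_n^\top z\ge c_{\alpha_n}/(t_n\E_0N)$ in case (b) by
Lemma~\ref{lem:zero}. In both cases, every limit point $w\in\Delta_k$ of the sequence satisfies $w^\top z\ge1$.

Let $g=\nabla G(\one)$. If $g^\top v>0$, we may take $z=\one+\delta v$ with $\delta>0$ small, which gives
$w^\top v\ge0$. A linear form that is nonnegative on the half-space $\{g^\top v>0\}$ vanishes on its boundary, so $w$ is
a multiple of $g$. Thus $w_n\to g/(\one^\top g)$, and $g$ is the indicator vector of $E_A$.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}\label{app:beyond}

Since $\Prob(X_j\ge x+1)=\Prob(X_j\ge x)-\Prob(X_j=x)$, Lemma~\ref{lem:hazard} gives, for integers $x\ge0$,
\begin{equation}\label{eq:tails}
  (1-\beta_j)^x\le\Prob(X_j\ge x)\le\bigl(1-(1-\bar p)\beta_j\bigr)^x .
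\end{equation}
Let $\xi_1,\dots,\xi_s$ be independent standard exponential variables. We use the theorem of \citet{prekopa1973}: if
$f(x,y)$ is log-concave on $\mathbb R^d\times\mathbb R^{d'}$, then $\int f(x,y)\,dx$ is log-concave in $y$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{The diagonal.} At $p=q\one$ the attempts are independent tosses of one coin. The chain finishes within $B$ attempts
exactly when the first $B$ tosses contain disjoint blocks of $\ell_1,\dots,\ell_s$ consecutive successes in this order,
because it always uses the earliest available block. This event is increasing. It occurs if every toss succeeds and
does not occur if every toss fails. Generating the tosses from common uniform variables therefore gives
$V_B(q'\one)-V_B(q\one)\ge(q'-q)^B>0$ for $q'>q$.

So the polynomial $V_B(q\one)$ increases strictly from $0$ to $1$, and $q$ exists and is unique. The point $t\one$ gives
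$\I^*\le t$. Lemma~\ref{lem:zero} at $\rho t\one$, with $\rho\downarrow1$, gives $N^*\ge c_\alpha/t$.

\emph{Comparison with exponentials.} For $u\in(0,\infty)^k$ put $\eta_j=\prod_{i\in E_j}u_i$ and
$\Phi(u)=\Prob(\sum_j\xi_j/\eta_j\le B)$. We claim that
\begin{equation}\label{eq:compare}
  F_B(u)\le\Phi(u),\qquad \Phi(\tau\one)\le\epsilon .
\end{equation}
As observed by \citet[Lemma~D.7]{yv2026}, concavity and monotonicity of $1-e^{-x}$ give
\[
  (1-e^{-x})(1-e^{-y})\le\min\{x,1\}(1-e^{-y})\le1-e^{-xy}\qquad(x,y\ge0),
\]
and repeated use gives $1-\beta_j\ge e^{-\eta_j}$. By \eqref{eq:tails},
$\Prob(X_j+1>y)=\Prob(X_j\ge\lfloor y\rfloor)\ge e^{-\eta_jy}$ for real $y\ge0$. Thus $X_j+1$ stochastically dominates
$\xi_j/\eta_j$. Completion requires $\sum_j(X_j+1)\le B-k+s\le B$, which proves the first claim.

At $p=q\one$ we have $\tau^{\ell_j}\le(1-k/B)(1-q)q^{\ell_j}$, and \eqref{eq:tails} gives
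$\Prob(X_j>y)\le\exp(-(1-q)q^{\ell_j}y)$ for real $y\ge0$. Thus $X_j$ is stochastically dominated by
$(1-k/B)\xi_j/\tau^{\ell_j}$, and \eqref{eq:delay} proves the second claim.

\emph{A tangent plane.} The function
\[
  H(y)=\Prob\Bigl(\sum_j\xi_je^{-y_j}\le B\Bigr)
      =\int_{\mathbb R^s}\one\Bigl\{\sum_je^{x_j-y_j}\le B\Bigr\}\prod_j\exp(x_j-e^{x_j})\,dx
\]
is positive and strictly increasing in each coordinate. Its integrand is log-concave in $(x,y)$, so $H$ is log-concave
by Pr\'ekopa's theorem. Substituting the concave functions $y_j=\sum_{i\in E_j}\log u_i$ shows that $\log\Phi$ is concave
and strictly increasing in each coordinate. It therefore has a supergradient $g$ at $\tau\one$, with positive entries.
Let $w=g/(\one^\top g)$.

If $F_B(u)\ge\epsilon$, then every $u_i$ is positive, and \eqref{eq:compare} gives
\[
  0\le\log\Phi(u)-\log\Phi(\tau\one)\le g^\top(u-\tau\one).
\]
Hence $w^\top u\ge\tau$, and $\I^*\ge\tau$. Now take $\lceil c_\alpha w_i/\tau\rceil$ responses at each milestone $i$,
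fewer than $c_\alpha/\tau+k$ in all, and certify exactly when all are zero. If $V_B(p)>\epsilon$, a clean sheet is
impossible when some $p_i=1$, and otherwise has probability at most $\exp(-c_\alpha w^\top u/\tau)\le\alpha$. So this
design is valid.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:open}]
(i) Let $J$ be the set of segments of length $m$. Fix $z\in(0,\infty)^k$ and put
$\lambda_j=\lambda\prod_{i\in E_j}z_i$ for $j\in J$. At $u=t_nz$, \eqref{eq:tails} shows that $X_j/B_n$ converges in law
to $\xi_j/\lambda_j$ for $j\in J$, and to zero for the shorter segments. The derivation of \eqref{eq:risk} did not use
the condition on $B\beta_j$ for $j\notin A$. Hence $F_{B_n}(t_nz)\sim(B_n^ap_n^{K_A}/a!)\,\tilde h\prod_{E_A}z_i$, where
\[
  \tilde h=\E\Bigl(1-\sum_{j\in J}\frac{\xi_j}{\lambda_j}\Bigr)_+^a
  =\int_{x\ge0,\ \sum_Jx_j\le1}\Bigl(1-\sum_{j\in J}x_j\Bigr)^a\prod_{j\in J}\lambda_je^{-\lambda_jx_j}\,dx .
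\]
The function $\tilde h$ is positive, smooth and symmetric in $(\lambda_j)_{j\in J}$, and equals $h(\lambda)$ when every
$\lambda_j=\lambda$. Taking $z=\one$ gives the formula for $\epsilon_n$, and Theorem~\ref{thm:uniform} then gives the
formula for $N^*_n$. By symmetry, each partial derivative of $\tilde h$ at that point is $h'(\lambda)/b$. The proof of
Theorem~\ref{thm:alloc} now applies with $G(z)=(\tilde h/h(\lambda))\prod_{E_A}z_i$, whose gradient at $\one$ has the
stated entries.

(ii) Fix $y>0$ and set every milestone probability to $(y/B)^{1/L}$. By \eqref{eq:tails}, $\sum_jX_j/B$ converges in law
to $\Gamma_b/y$, so the risk tends to $\Prob(\Gamma_b\le y)$. This limit is below $\epsilon$ for $y<\gamma$ and above it
for $y>\gamma$. The risk increases along the diagonal, so the number $q$ of Theorem~\ref{thm:uniform} satisfies
$q\sim(\gamma/B)^{1/L}$. That theorem gives $N^*\sim c_\alpha/q$.
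\end{proof}

\end{document}
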